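\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_m}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\slopePhi}{\mathbf{\Phi}^m_{\mu,\nu}}
\newcommand{\oddPhi}{\mathbf{\Phi}^m_{\mathrm{odd}}}
\newcommand{\phiwc}{\phi_{\mathrm{wc}}}
\newcommand{\Pd}{\mathcal{P}_{\mathrm{d}}}
\newcommand{\Pod}{\mathcal{P}_{\mathrm{od}}}

\title{A Short Proof of Rank-One Instability Certificates for\\
Discrete-Time Feedback Systems with\\ Slope-Restricted Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with discrete-time feedback systems containing a repeated slope-restricted nonlinearity, and with the dual of the linear matrix inequality (LMI) obtained from static O'Shea-Zames-Falb multipliers. For slopes in $[0,1]$ and a feedthrough matrix of norm less than one, Gyotoku et al.\ showed that a rank-one dual solution obeying a sign condition yields a destabilizing nonlinearity and a nonzero equilibrium. We give a short, self-contained proof of this theorem and of its version for odd nonlinearities. A max-min formula produces the nonlinearity, and one inequality verifies it without case distinctions. With the dual LMI in equality form, the proof covers every slope interval $[\mu,\nu]$ containing zero, and it needs only well-posedness in place of the norm bound.
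\end{abstract}

\noindent\textit{Keywords:} absolute stability, slope-restricted nonlinearities, dual LMIs, max-min interpolation.

\section{Introduction}

Recurrent neural networks and many optimization algorithms can be viewed as a linear system in feedback with several copies of one scalar nonlinearity. Often only bounds on the slope of the nonlinearity are used, and one asks for absolute stability, that is, global asymptotic stability for every nonlinearity within these bounds. O'Shea-Zames-Falb (OZF) multipliers \citep{OShea,ZF,FS} and the theory of integral quadratic constraints \citep{MR} provide a sufficient condition in the form of a linear matrix inequality (LMI).

When this LMI has no solution, its dual has one \citep{Scherer}, and the dual solution may exhibit an actual instability. \citet[Theorems~6 and~8]{G25} proved that it does so if it has rank one and obeys a sign condition. They treat slopes in $[0,1]$, with and without an oddness constraint, and assume $\|D\|<1$ for the feedthrough matrix. Their argument follows the continuous-time one of \citet{G24}, and we know of no other proof. Most of it concerns an interpolation problem. The input-output data encoded in the dual solution are first shown to define a function, by examining zero, equal and opposite inputs. Several families of difference quotients are then bounded. Finally, an interpolant is assembled by sorting the data.

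In this note we reverse the order. We write down a function that obeys the slope bounds whatever the data are, and then evaluate it at the data. For slopes in $[0,1]$ and data $(z_i,w_i)$, with $(z_0,w_0)=(0,0)$, the function is
\[
  t\mapsto\max_{0\le i\le m}\min\{w_i,\ w_i+t-z_i\}.
\]
The outcome is as follows.
1)~Both theorems follow from one short lemma, and the ten separate verifications in the two original interpolation arguments are replaced by a single inequality.
2)~The same proof works for all slope bounds $\mu\le0\le\nu$, provided that the loop is well-posed and the dual LMI is taken in the equality form given below. General slope bounds were left as future work by \citet{G25}.
3)~As a by-product, the sign condition is not needed to rule out absolute stability for odd nonlinearities, whereas it cannot be omitted for general ones.

The ingredients are classical. The max-min function is the extension formula of \citet{McShane} with an asymmetric distance, as in \citet{Mustata}. The inequality \eqref{eq:product} below is the usual criterion for monotone interpolation \citep{Lambert}; for slopes in $[0,1]$ it also appears in \citet{G24,G25}. \citet{SC} use this criterion, a sorted interpolant and, in the odd case, reflected data to construct periodic solutions. \citet{KS} obtain destabilizing nonlinearities by duality after lifting the system. Our contribution is to apply McShane's formula directly to the dual constraints, which makes the preliminary checks and the sorting unnecessary. None of these results is invoked in the proofs.

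\medskip
\noindent\textit{Notation:}
We write $\mathbb{S}^n$ and $\mathbb{S}^n_+$ for the symmetric and the positive semidefinite $n\times n$ matrices, $\R^m_+$ for the nonnegative vectors, and $\one$ for the all-ones vector. The symbol $\ge$ acts entrywise, $\succ$ and $\succeq$ refer to definiteness, and $\|\cdot\|$ is the spectral norm. The set $\mathbb{Z}_0^m$ consists of the $m\times m$ matrices with zero diagonal and nonpositive off-diagonal entries. The diagonal and off-diagonal parts of a square matrix $M$ are $\Pd(M)$ and $\Pod(M)$.

\section{Basics on Feedback Systems and Max-Min Interpolation}

\subsection{Feedback Systems with Slope-Restricted Nonlinearities}

Let $\Sigma$ be the feedback system
\begin{equation}\label{eq:system}
  x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+Dw(k),\qquad w(k)=\Phi(z(k)),
\end{equation}
where $x(k)\in\R^n$, $z(k),w(k)\in\R^m$, and $A$ is Schur stable. Throughout, $\mu\le0\le\nu$ are fixed.

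\begin{defn}
We write $\phi\in\slope[\mu,\nu]$ if $\phi:\R\to\R$ vanishes at zero and all its difference quotients lie in $[\mu,\nu]$. The map that applies $\phi$ to each of $m$ coordinates is $\mathrm{diag}_m(\phi)$. The class $\slopePhi$ consists of these maps for $\phi\in\slope[\mu,\nu]$, and the class $\oddPhi$ consists of these maps for odd $\phi$.
\end{defn}

The system is \emph{stable} if $x=0$ is globally asymptotically stable, and \emph{absolutely stable} for a class if it is stable for each $\Phi$ in the class. It is \emph{well-posed} for a class if, for each such $\Phi$ and each $x\in\R^n$, the loop equation
\begin{equation}\label{eq:loop}
  w=\Phi(Cx+Dw)
\end{equation}
has exactly one solution $w$. For $\slopePhi$ this holds whenever $\max\{-\mu,\nu\}\,\|D\|<1$, since the right-hand side is then a contraction in $w$. In particular, it holds in the setting $\mu=0$, $\nu=1$, $\|D\|<1$ of \citet{G25}.

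\subsection{Max-Min Interpolation}

\begin{lem}\label{lem:maxmin}
Let $z_i,w_i,f_i,g_i$ be real numbers indexed by a finite nonempty set $J$. Put $p_i:=w_i-\mu z_i$ and $q_i:=\nu z_i-w_i$, and suppose that
\begin{equation}\label{eq:key}
  p_iq_j\le g_i+f_j\quad(i,j\in J),\qquad\text{with equality for } i=j.
\end{equation}
Then all difference quotients of
\begin{equation}\label{eq:psi}
  \psi(t):=\max_{i\in J}\min\{\mu t+p_i,\ \nu t-q_i\}
\end{equation}
lie in $[\mu,\nu]$, and $\psi(z_j)=w_j$ for every $j\in J$.
\end{lem}

\begin{proof}
If $t$ increases by $s>0$, each affine function in \eqref{eq:psi} changes by $\mu s$ or $\nu s$. Hence each minimum, and then the maximum, changes by an amount in $[\mu s,\nu s]$. Next, since $w_j=\mu z_j+p_j=\nu z_j-q_j$,
\[
  \psi(z_j)-w_j=\max_{i\in J}\min\{p_i-p_j,\ q_j-q_i\}.
\]
The minimum for $i=j$ is zero. No minimum is positive, because \eqref{eq:key} gives
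\begin{equation}\label{eq:product}
  (p_i-p_j)(q_j-q_i)=p_iq_j+p_jq_i-p_iq_i-p_jq_j\le0,
\end{equation}
the terms in $f$ and $g$ cancelling. Thus $\psi(z_j)=w_j$.
\end{proof}

\section{Instability Certificates for $\Phi\in\slopePhi$}

\subsection{The Multiplier LMI and Its Dual}\label{ssec:dual}

We recall where the dual LMI comes from. The proofs use only the resulting equations. Put
\[
  U:=\begin{bmatrix}-\mu C& I_m-\mu D\end{bmatrix},\qquad
  V:=\begin{bmatrix}\nu C& \nu D-I_m\end{bmatrix}.
\]
The static OZF test for $\slopePhi$ asks for $P\succ0$ and a matrix $M$, with nonpositive off-diagonal entries and nonnegative row and column sums, such that
\begin{equation}\label{eq:primal}
  \begin{bmatrix}A^TPA-P&A^TPB\\ B^TPA&B^TPB\end{bmatrix}+V^TMU+U^TM^TV\prec0 .
\end{equation}
The upper-left block of this matrix is $A^TPA-P-\mu\nu\,C^T(M+M^T)C$. Here $-\mu\nu\ge0$, and $M+M^T\succeq0$ by diagonal dominance. So \eqref{eq:primal} forces $A^TPA-P\prec0$, and $P\succ0$ follows from the Schur stability of $A$. We may therefore let $P$ range over $\mathbb{S}^n$, which makes the associated dual constraint an equality. \citet{G25} make this reduction for $\mu=0$, $\nu=1$. With $H_{11}$ denoting the upper-left $n\times n$ block of $H$, the dual reads as follows.

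\medskip
\noindent\textbf{Dual LMI} (for $\Phi\in\slopePhi$).
Find a nonzero tuple $(H,f,g,X)\in\mathbb{S}^{n+m}_+\times\R^m_+\times\R^m_+\times\mathbb{Z}_0^m$ with
\begin{equation}\label{eq:dual}
  \begin{bmatrix}A&B\end{bmatrix}H\begin{bmatrix}A&B\end{bmatrix}^T=H_{11},\qquad
  UHV^T=\one f^T+g\one^T+X .
\end{equation}

\subsection{Destabilizing Nonlinearities from Rank-One Solutions}

For $\mu=0$, $\nu=1$ and $\|D\|<1$, the following statement is Theorem~6 of \citet{G25}.

\begin{thm}\label{thm:main}
Let $\Sigma$ be well-posed for $\slopePhi$, and let \eqref{eq:dual} have a solution with $H=hh^T$, where $h=[\,h_1^T\ h_2^T\,]^T\ne0$, $h_1\in\R^n$ and $h_2\in\R^m$. Assume the sign condition
\begin{equation}\label{eq:sign}
  \Pd\bigl((Ah_1+Bh_2)h_1^T\bigr)\ge0,
\end{equation}
and put $z^*:=Ch_1+Dh_2$ and $w^*:=h_2$. Then:
\begin{enumerate}
\item[(i)] The vector $h_1$ is nonzero.
\item[(ii)] Some $\phiwc\in\slope[\mu,\nu]$ satisfies $\phiwc(z_i^*)=w_i^*$ for $i=1,\dots,m$.
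\item[(iii)] For any such $\phiwc$, the point $h_1$ is an equilibrium of $\Sigma$ with $\Phi=\mathrm{diag}_m(\phiwc)$. Hence this system is not stable, and $\Sigma$ is not absolutely stable for $\slopePhi$.
\end{enumerate}
\end{thm}

\begin{proof}
\underline{Proof of (ii)}:
Take $z_i:=z_i^*$ and $w_i:=w_i^*$ in Lemma~\ref{lem:maxmin}. Then $Uh=p$ and $Vh=q$, so the second equation in \eqref{eq:dual} says that $p_iq_j=g_i+f_j+X_{i,j}$. As $X\in\mathbb{Z}_0^m$, this gives \eqref{eq:key}. As $f,g\ge0$, condition \eqref{eq:key} persists when we add an index $0$ with $z_0=w_0=f_0=g_0=0$. The lemma with $J=\{0,\dots,m\}$ yields $\phiwc:=\psi$, the index $0$ giving $\phiwc(0)=0$.

\underline{Proof of (i)}:
By (ii), $w=h_2$ solves \eqref{eq:loop} at $x=h_1$ for $\Phi=\mathrm{diag}_m(\phiwc)$. At $x=0$ the unique solution is $w=0$. So $h_1=0$ would imply $h=0$.

\underline{Proof of (iii)}:
Since $h_2$ solves \eqref{eq:loop} at $h_1$, the state following $h_1$ is $a:=Ah_1+Bh_2$. The first equation in \eqref{eq:dual} says that $aa^T=h_1h_1^T$. Corresponding entries of $a$ and $h_1$ thus have equal squares, and by \eqref{eq:sign} a nonnegative product. Hence $a=h_1$.
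\end{proof}

\subsection{Numerical Examples}\label{ssec:examples}

In both examples, $n=1$, $m=2$, $A=0$, $D=0$, $\mu=0$ and $\nu=1$.

First let $B=[\,2\ \ {-1}\,]$ and $C=[\,1\ \ 2\,]^T$, so that $x(k+1)=2\phi(x(k))-\phi(2x(k))$. Every linear $\phi$ sends the state to zero in one step. However, \eqref{eq:dual} and \eqref{eq:sign} hold with
\[
  h_1=1,\qquad h_2=[\,1\ \ 1\,]^T,\qquad f=[\,0\ \ 1\,]^T,\qquad g=0,\qquad X=0 .
\]
Formula \eqref{eq:psi} returns $\phiwc(t)=\min\{1,t\}$, for which $x=1$ is indeed an equilibrium.

The second example shows that rank one without \eqref{eq:sign} does not rule out absolute stability for $\slopePhi$. Let $B=[\,-1\ \ {-\tfrac12}\,]$ and $C=[\,1\ \ {-1}\,]^T$. Then \eqref{eq:dual} holds with
\[
  h_1=1,\qquad h_2=[\,1\ \ 0\,]^T,\qquad f=g=0,\qquad X=\begin{bmatrix}0&-1\\0&0\end{bmatrix},
\]
but $Ah_1+Bh_2=-h_1$. For any $\phi\in\slope[0,1]$, the closed-loop map is $F(x)=-\phi(x)-\frac12\phi(-x)$. Since $\phi(x)\phi(-x)\le0$ and $|\phi(\pm x)|\le|x|$, we have $|F(x)|\le|x|$. Equality at $x\ne0$ requires $\phi(x)=x$ and $\phi(-x)=0$, and then $F(F(x))=-x/2$. Thus $|F(F(x))|<|x|$ for all $x\neq0$. As $F$ is continuous, the system is stable for every such $\phi$.

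\section{Instability Certificates for $\Phi\in\slopePhi\cap\oddPhi$}

\subsection{The Multiplier LMI and Its Dual}

For odd nonlinearities, the matrix $M$ in \eqref{eq:primal} need only be diagonally dominant by rows and by columns, with nonnegative diagonal. Again $M+M^T\succeq0$, so the reduction of Subsection~\ref{ssec:dual} applies to the dual derived by \citet{G25}.

\medskip
\noindent\textbf{Dual LMI} (for $\Phi\in\slopePhi\cap\oddPhi$).
Find a nonzero tuple $(H,f,g,X,Z)$, where $H\in\mathbb{S}^{n+m}_+$, $f,g\in\R^m_+$ and $X,Z\in\mathbb{Z}_0^m$, with
\begin{equation}\label{eq:dualodd}
\begin{aligned}
  &\begin{bmatrix}A&B\end{bmatrix}H\begin{bmatrix}A&B\end{bmatrix}^T=H_{11},
  &\quad&\Pd(UHV^T)=\Pd(\one f^T+g\one^T),\\
  &\Pod(UHV^T)=\Pod(X-Z),
  &&\Pod(X+Z)=-\Pod(\one f^T+g\one^T).
\end{aligned}
\end{equation}

\subsection{Destabilizing Nonlinearities from Rank-One Solutions}

For $\mu=0$, $\nu=1$ and $\|D\|<1$, the following statement is Theorem~8 of \citet{G25}.

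\begin{thm}\label{thm:odd}
Let $\Sigma$ be well-posed for $\slopePhi\cap\oddPhi$, and let \eqref{eq:dualodd} have a solution with $H=hh^T\neq0$ that satisfies \eqref{eq:sign}. Define $h_1,h_2,z^*,w^*$ as in Theorem~\ref{thm:main}. Then:
\begin{enumerate}
\item[(i)] The vector $h_1$ is nonzero.
\item[(ii)] Some odd $\phiwc\in\slope[\mu,\nu]$ satisfies $\phiwc(\pm z_i^*)=\pm w_i^*$ for $i=1,\dots,m$.
\item[(iii)] For any such $\phiwc$, the point $h_1$ is an equilibrium of $\Sigma$ with $\Phi=\mathrm{diag}_m(\phiwc)$. Hence this system is not stable, and $\Sigma$ is not absolutely stable for $\slopePhi\cap\oddPhi$.
\end{enumerate}
\end{thm}

\begin{proof}
\underline{Proof of (ii)}:
As before, $UHV^T=pq^T$, so \eqref{eq:dualodd} gives
\[
  p_iq_i=g_i+f_i\ge0,\qquad
  |p_iq_j|=|X_{i,j}-Z_{i,j}|\le-X_{i,j}-Z_{i,j}=g_i+f_j\quad(i\ne j).
\]
Hence \eqref{eq:key} holds on $J=\{\pm1,\dots,\pm m\}$ for the data
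\[
  (z_{\pm i},w_{\pm i},f_{\pm i},g_{\pm i}):=(\pm z_i^*,\pm w_i^*,f_i,g_i).
\]
With $\psi$ from Lemma~\ref{lem:maxmin}, put $\phiwc(t):=\frac12(\psi(t)-\psi(-t))$. This function is odd, it maps $\pm z_i^*$ to $\pm w_i^*$, and each of its difference quotients is the mean of two difference quotients of $\psi$.

\underline{Proof of (i) and (iii)}:
The arguments for Theorem~\ref{thm:main} apply word for word. They use only (ii), well-posedness, \eqref{eq:sign}, and the first dual equation, which is unchanged.
\end{proof}

\begin{rem}\label{rem:sign}
\citet[Remark~9]{G25} leave the meaning of \eqref{eq:sign} open. It was not used for (i) or (ii). Without it, $aa^T=h_1h_1^T\ne0$ still shows that $a=Ah_1+Bh_2$ is a multiple of $h_1$, and hence that $a=\pm h_1$. So \eqref{eq:sign} merely selects the plus sign. If $a=-h_1$ and $\phiwc$ is odd, then $(x(k),z(k),w(k))=(-1)^k(h_1,z^*,w^*)$ solves \eqref{eq:system}, and this is an orbit of period two. Therefore, for a well-posed loop, \emph{every} rank-one solution of \eqref{eq:dualodd} rules out absolute stability for $\slopePhi\cap\oddPhi$.
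\end{rem}

\subsection{Numerical Examples}

The data of the first example in Subsection~\ref{ssec:examples} also solve \eqref{eq:dualodd}, with $Z_{1,2}=-1$ and $Z_{2,1}=0$. The proof of Theorem~\ref{thm:odd} returns the odd function equal to $t$ on $[0,1]$, to $1$ on $[1,2]$, and to $t/2$ on $[2,\infty)$. Again $x=1$ is an equilibrium. If $B$ is replaced by $-B$, the same data solve \eqref{eq:dualodd} but violate \eqref{eq:sign}, and the same function produces the orbit $x(k)=(-1)^k$ of Remark~\ref{rem:sign}.

\section{Conclusion}

The multiplier constraint of a rank-one dual solution gives the inequality \eqref{eq:key}, and this inequality makes the max-min function \eqref{eq:psi} pass through the data. That observation proves both theorems of \citet{G25}, for any well-posed loop with slope bounds $\mu\le0\le\nu$ and the dual LMI in equality form. The argument does not say when a rank-one solution exists, and it does not address solutions of higher rank.

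\end{document}
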